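# Characterizations of stability-preserving motifs in mass-action enzymatic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly connected linear network remains globally stable when its reactions are replaced by Michaelis–Menten motifs, each with its own enzyme. We determine which other motifs can be attached to such *host* networks under mass-action kinetics. For a module that conserves substrate and is stable when its ports are held fixed, the answer is a diagonal dominance inequality for its admittance matrix. Where the inequality holds, positive steady states are locally exponentially stable in every host. If it fails at one operating point, then one copy of the module, with unchanged rate constants and in a suitable large host, approximates any prescribed smooth flow on a closed manifold, times a rotation, on an attracting invariant manifold. We then solve the inequality for enzymes. Among all single-enzyme mechanisms with net turnover, with any number of conformations and binding sites, only those with two enzyme states preserve stability for all rate constants. In particular, adding one intermediate to one enzyme of a globally stable network can create any number of stable limit cycles, or an attractor on which every orbit has a positive Lyapunov exponent.

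## 1 Introduction

Models of biological interaction networks are built from incomplete information. The interconversions are usually known while the rate constants are not, so much effort has gone into stability results that depend only on the graph. Monotonicity [4, 11], piecewise linear Robust Lyapunov Functions (RLFs) [2, 6] and structural contraction [3, 9] all give such results. However, the graph itself contains guesses about mechanisms. An enzymatic step is commonly written as

$$S+E\rightleftharpoons C\longrightarrow P+E, \tag{1}$$

although the enzyme may pass through several complexes and conformations.

Al-Radhawi [1] proposed to certify large networks by building them through stability-preserving graph modifications. He showed that the reactions of any linear network can be replaced by the motif (1) without losing the RLF. Chains of several complexes are covered there only for the narrower class of networks with a Max-Min RLF, such as single cycles. He also pointed out that a modular theory was missing. His conditions are sufficient, which leaves two questions. Which motifs other than (1) can be inserted into all of these networks? When a motif cannot, is only the certificate lost, or stability itself?

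In this work, we answer both questions for mass-action kinetics. Call a strongly connected network of motifs (1) a *host*.

1. For substrate-conserving modules that are stable with their ports held fixed, one frequency-domain inequality decides whether local stability is preserved in every host (Theorems 2 and 3).
2. If the inequality fails, a single copy of the module in a suitable host approximates arbitrary smooth dynamics on a closed manifold, up to a rotation factor (Theorem 3). The host is designed for the target dynamics, and we do not bound its size.
3. A single-enzyme mechanism with net turnover preserves stability, local or global, for all rate constants if and only if it has two states (Theorem 5). For one-site enzymes we also identify the exact rate constants that satisfy the inequality (Theorem 6).

Earlier work on intermediates shows that multistationarity and oscillation are inherited by enlarged networks, and classifies the effect of intermediates on steady states [5, 12]. Sufficient stoichiometric conditions for oscillation are given in [7], and unregulated metabolic networks with monotone rate laws are studied in [17]. Here the motif and its constants are fixed, and the surrounding network is arbitrary. The sufficiency of frequency-domain diagonal dominance is a classical idea [23]. Its necessity for hosts is analogous to the converse passivity theorem of Colgate and Hogan [8]. The realization of vector fields on invariant manifolds follows a strategy used by Poláčik for parabolic equations [21].

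Section 2 gives the background. Section 3 treats general modules and Section 4 treats enzymes. Applications are given in Section 5. The main proofs are in the appendix.

## 2 Background and Notation

A network with stoichiometry matrix $\Gamma$ evolves by $\dot x=\Gamma R(x)$. Kinetics are mass-action unless stated otherwise. Stability is always relative to the stoichiometric class $(x_\circ+\operatorname{Im}\Gamma)\cap\mathbb R^n_{\ge0}$.

### 2.1 Modules

**Definition 1.** A *module* is a network whose species are divided into *ports* $S_1,\dots,S_m$ and *internal species*, with concentration vectors $s$ and $y$. We require that every reaction conserve $\mathbf 1^Ts+\ell^Ty$ for some vector $\ell\ge0$, called the *load*.

The equations of a module have the form

$$\dot y=f(y,s),\qquad \dot s=-r(y,s),\qquad \mathbf 1^Tr=\ell^Tf .$$

Let $\mathcal V$ be the span of the $y$-components of the reaction vectors. An *operating point* is a positive pair $(y^*,s^*)$ at which $f=0$ and the restriction $f_y$ of $\partial f/\partial y$ to $\mathcal V$ is Hurwitz. The consumption rates $r$ need not vanish there.

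A module is *attached* to a set of substrates by identifying its ports with distinct substrates. Its internal species are not shared.

### 2.2 Enzyme mechanisms

**Definition 2.** An *enzyme mechanism* is a module whose internal species are the *states* $E_1,E_2,\dots$ of one enzyme, and whose reactions have the forms

$$E_u\to E_v,\qquad E_u+S_i\to E_v,\qquad E_u\to E_v+S_i\qquad(u\ne v).$$

Its *diagram*, which has an edge $u\to v$ for each reaction, must be strongly connected. The mechanism has *turnover* if some directed cycle of the diagram has a nonzero net effect on the ports.

The load of a state is the number of port molecules that it holds. The definition includes processive, multi-site, allosteric and shared enzymes. For fixed $s\gg0$, the states evolve by an irreducible Markov generator. Hence each $s\gg0$ and each positive amount of enzyme determine exactly one operating point.

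A mechanism with turnover and two states has the form

$$E+S_i\rightleftharpoons C,\qquad i=1,\dots,m, \tag{2}$$

with binding constants $k_i\ge0$ and release constants $k_{-i}\ge0$, where zero means that the reaction is absent. The motif (1) is a special case.

### 2.3 Hosts

**Definition 3.** A *host* is obtained from a strongly connected directed graph on at least two substrates by replacing each arc $S\to P$ with a motif (1) that has its own enzyme. Parallel arcs are allowed.

By [1, Theorems 3 and 4], networks of mechanisms (2) admit the Sum-of-Currents RLF of [18] for all monotone kinetics. We recall what this means for mass-action kinetics.

**Proposition 1.** *Consider a network made of mechanisms (2), with fixed enzyme totals. Its flow is nonexpansive in the $\ell_1$ norm of the substrates and complexes, and every trajectory converges to a steady state. In a host, each class that meets the positive orthant contains exactly one steady state.*

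*Proof.* After the free enzymes are eliminated, the Jacobian has nonnegative off-diagonal entries and zero column sums. Hence the flow is nonexpansive and $\|\dot x\|_1$ is nonincreasing.

Along a trajectory in an $\omega$-limit set, $\|\dot x\|_1$ is constant. On some time interval it equals a fixed signed sum of the $\dot x_i$. By analyticity (as in [10]) this sum is constant for all time, and boundedness forces it to vanish. The limit set thus contains a steady state, and nonexpansiveness gives convergence.

In a host, strong connectivity makes the steady states in question positive. The difference of two of them lies in the kernel of an irreducible averaged Jacobian, so it is a multiple of a positive vector. Its entries sum to zero, so it vanishes. $\square$

### 2.4 Emulation of flows

A compact invariant $C^1$ manifold without boundary is *normally attracting* if it is normally hyperbolic with no unstable normal directions [13, 15]. It attracts a neighborhood exponentially.

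**Definition 4.** Let $\varphi$ be a smooth flow on a closed manifold $M$, possibly disconnected or zero-dimensional. A flow $\Phi$ *emulates $\varphi$ with accuracy $\eta$* if there are $T>0$ and a $C^1$ embedding $h$ of $\mathbb S^1\times M$ into the state space such that:

1. the image of $h$ is a normally attracting invariant manifold without steady states;
2. the $C^1$ distance from $h^{-1}\circ\Phi^T\circ h$ to $\mathrm{id}\times\varphi^1$ is less than $\eta$.

For a network, the state space is the positive part of one stoichiometric class. In our construction the circle coordinate rotates, making nearly a whole number of turns in time $T$.

## 3 Stability-Preserving Modules

### 3.1 Definitions

The *admittance* of a module at an operating point is the transfer matrix from port concentrations to consumption rates:

$$Y(\lambda)=r_s+r_y(\lambda I-f_y)^{-1}f_s ,$$

where subscripts denote partial derivatives. Conservation gives

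$$\mathbf 1^TY(\lambda)=\lambda L(\lambda),\qquad L(\lambda):=\ell^T(\lambda I-f_y)^{-1}f_s. \tag{3}$$

**Definition 5.** An operating point is *dominant* if

$$\operatorname{Re}Y_{ii}(\mathrm i\omega)\ \ge\ \sum_{j\ne i}|Y_{ji}(\mathrm i\omega)|\qquad\text{for all ports } i\text{ and all }\omega\in\mathbb R. \tag{4}$$

Otherwise it is *active*.

For an enzyme mechanism, $Y$ is proportional to the amount of enzyme, so this amount does not affect (4).

For example, consider (2). Let $e$ be the free enzyme concentration, $\mu_j=k_js_j+k_{-j}$ and $\mu=\sum_j\mu_j$. Then $Y_{ji}=k_ie\,(\delta_{ji}-\mu_j/(\lambda+\mu))$, and for $\operatorname{Re}\lambda\ge0$,

$$\operatorname{Re}Y_{ii}(\lambda)-\sum_{j\ne i}|Y_{ji}(\lambda)|\ \ge\ k_ie\Big(1-\frac{\mu}{|\lambda+\mu|}\Big)\ \ge\ 0. \tag{5}$$

Hence every operating point of (2) is dominant.

### 3.2 Main results

**Theorem 2.** *Attach any number of modules to a host. A positive steady state at which every module is at a dominant operating point is locally exponentially stable.*

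The converse holds in a strong form.

**Theorem 3.** *Let a module, with given rate constants, have an active operating point $(y^*,s^*)$. Let $\varphi$ be any smooth flow on a closed manifold and let $\eta>0$. Then one copy of the module can be attached to a host, with suitable host rate constants, so that in one stoichiometric class:*

1. *the network emulates $\varphi$ with accuracy $\eta$;*
2. *there is a linearly unstable positive steady state;*
3. *on the invariant manifold and at that steady state, $(y,s)$ is within $\eta$ of $(y^*,s^*)$.*

The proof first turns the violation of (4) into an amplifier of flux oscillations. Feedback then gives this one amplifier many undamped modes. Finally, ordinary Michaelis–Menten reactions couple the modes in a prescribed way.

**Corollary 4.** *In suitable hosts, one copy of a module with an active operating point produces arbitrarily many exponentially stable limit cycles in one class, or an attracting invariant manifold on which every orbit has a positive Lyapunov exponent.*

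*Proof.* For the first claim, let $M$ be a finite set. For the second, let $\varphi$ be an Anosov flow. Then $\mathrm{id}\times\varphi^1$ has a strictly invariant, uniformly expanded cone field, and this property is $C^1$-open. $\square$

## 4 Stability-Preserving Enzyme Mechanisms

### 4.1 A graphical characterization

**Theorem 5.** *For an enzyme mechanism with turnover, the following are equivalent.*

1. *It has two states.*
2. *For every host with copies of the mechanism attached, and all rate constants, every trajectory converges to a steady state.*
3. *For every such network and all rate constants, every positive steady state is locally exponentially stable.*

*If it has three or more states, then it has an active operating point for a nonempty open set of rate constants.*

Thus the motif used in [1], with its reversible and multi-port variants (2), exhausts the enzyme mechanisms with turnover that preserve stability for all rate constants.

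### 4.2 One-site enzymes with given rate constants

A *one-site enzyme* is a mechanism with two ports $S,P$, one free state $E$, and complexes $C_1,\dots,C_q$ of load one. We assume that some path binds $S$, passes through complexes only, and releases $P$. The complexes satisfy

$$\dot c=Qc+e\,(k^Ss+k^Pp),$$

and port $j$ is released at rate $(\rho^j)^Tc$. Here $Q$ is Hurwitz and $\mathbf 1^TQ=-(\rho^S+\rho^P)^T$. Put $K_i=\mathbf 1^Tk^i$. For each port $i$ that binds, define

$$h_i(\lambda)=\frac{\mathbf 1^T(\lambda I-Q)^{-1}k^i}{K_i},\qquad g_{ji}(\lambda)=\frac{(\rho^j)^T(\lambda I-Q)^{-1}k^i}{K_i}.$$

For a molecule that binds as $i$, these are the Laplace transforms of the probability of still being bound and of the density of release as $j$. They satisfy

$$g_{Si}+g_{Pi}=1-\lambda h_i. \tag{6}$$

**Theorem 6.** *Consider a one-site enzyme with given rate constants.*

1. *Suppose that $P$ does not bind. All operating points are dominant if and only if $g_{PS}=\kappa h_S$ for a constant $\kappa$.*
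2. *Suppose that $P$ binds. All operating points are dominant if and only if there are constants $\kappa,\kappa'$ with $g_{Pi}=\kappa h_i$ and $g_{Si}=\kappa'h_i$ for $i=S,P$. In that case the enzyme has the admittance of a mechanism (2), and all trajectories converge in every host to which copies of it are attached.*
3. *If $q\ge2$, the rate constants for which all operating points are dominant lie in a proper algebraic subset. There are no such constants if no complex is both formed directly by binding $S$ and able to release $P$ directly.*

For enzymes that bind their product, the alternative is therefore between global convergence in every host and the conclusion of Theorem 3.

**Remark 1.** At saturating substrate, the time between product releases has transform $g_{PS}/(1-g_{SS})$. By (6), the condition in part 1 says that this time is exponentially distributed. Its necessity is related to the Puri–Rubin characterization of the exponential law [22], although we prove it directly.

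## 5 Applications

### 5.1 Adding one intermediate

Adding an intermediate is one of the elementary modifications of [1]. Applied to the catalytic step of (1), it gives

$$S+E\underset{k_{-1}}{\overset{k_1}{\rightleftharpoons}}C\xrightarrow{k_2}C'\xrightarrow{k_3}P+E. \tag{7}$$

**Corollary 7.** *Fix any positive constants in (7) and any positive amount of this enzyme. For every $\varphi$ and $\eta$ as in Theorem 3, there is a host that emulates $\varphi$ with accuracy $\eta$ after one of its motifs is changed to (7). The modified network still has exactly one steady state in each class that meets the positive orthant.*

*Proof.* The first claim follows from Theorems 6(3) and 3. At a steady state, $c'=(k_2/k_3)c$. In terms of $c+c'$, the steady-state equations are those of a host in which $k_{-1}$ and $k_2$ are multiplied by $k_3/(k_2+k_3)$. Proposition 1 applies. $\square$

The order of the modifications in [1] is therefore essential. Adding intermediates to a linear network and then adding catalysts preserves the RLF. A single intermediate added afterwards can destroy stability.

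### 5.2 Reversible and processive enzymes

Theorem 6(3) also applies, for all rate constants, to the reversible mechanism

$$S+E\rightleftharpoons ES\rightleftharpoons EP\rightleftharpoons P+E,$$

and to every processive chain with at least two complexes. Hence the global stability of processive cycles [11], [1, Corollary 8] does not extend to general graphs, even when only one enzyme is processive.

### 5.3 A sharp saturation threshold

Consider $S+E\to C_1\xrightarrow{k_2}C_2\xrightarrow{k_3}P+E$. Its *saturation* $\varsigma$ at an operating point is the bound fraction of the enzyme.

**Proposition 8.** *Let $\chi=(k_2^2+k_3^2)/(k_2+k_3)^2$. An operating point of this mechanism is dominant if and only if $\varsigma\le 2\sqrt\chi/(1+\chi)$.*

The threshold is smallest when $k_2=k_3$, where it equals $2\sqrt2/3\approx0.943$. Thus a positive steady state of any host with such enzymes attached is locally exponentially stable if none of them has saturation above $2\sqrt2/3$. By Theorem 3, no larger constant works for all hosts.

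## 6 Conclusion

We have given an exact test for a module to preserve local stability in all Michaelis–Menten hosts. Failure of the test allows arbitrary dynamics in the sense of Definition 4. For single-enzyme mechanisms with turnover and unknown rate constants, the test reduces to counting states, and it decides global stability as well.

Two questions remain open. We have not characterized the dominant modules that preserve global stability at fixed rate constants, even for the enzymes of Theorem 6(1). We also do not know the size of the smallest host that (7) destabilizes.

## Appendix: Proofs

### Proof of Theorem 2

The function $\sum_{j\ne i}|Y_{ji}|-\operatorname{Re}Y_{ii}$ is bounded and subharmonic in the right half-plane. Hence (4) extends to $\operatorname{Re}\lambda\ge0$. Let $\mathbf Y$ be the sum of the admittances of all host enzymes and modules, each padded with zeros.

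Suppose that the Jacobian, restricted to $\operatorname{Im}\Gamma$, has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. The internal components of the eigenvector are determined by its substrate component $\xi$. Thus $\xi\ne0$ and $(\lambda I+\mathbf Y(\lambda))\xi=0$.

Every substrate is bound by a host enzyme. If $\lambda\ne0$, then (5) makes $\lambda I+\mathbf Y(\lambda)$ strictly column diagonally dominant, a contradiction.

Let $\lambda=0$. By (3) and (4), each $Y(0)$ has zero column sums and nonpositive off-diagonal entries. Each host arc contributes a negative entry, so $\mathbf Y(0)$ is irreducible and we may take $\xi\gg0$. Dominance gives $\mathbf 1^TY(\lambda)\ge0$ for real $\lambda>0$, so $L(0)\ge0$ for every module and host enzyme. The eigenvector therefore changes the total substrate by $\mathbf 1^T\xi+\sum L(0)\xi>0$. This is impossible for a vector in $\operatorname{Im}\Gamma$. $\square$

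### Proof of Theorem 3

We use four known results.

**(F1)** [13, 15] A normally attracting invariant manifold of a $C^1$ vector field or diffeomorphism has a neighborhood $U$ with the following property. Every sufficiently $C^1$-close system has a $C^1$-close normally attracting invariant manifold, which is its maximal invariant set in $U$.

**(F2)** [14] Consider a smooth system $\dot x=a(x,\gamma,\nu)$, $\nu\dot\gamma=b(x,\gamma,\nu)$. Suppose that $b(x,\gamma_0(x),0)=0$ and that $\partial b/\partial\gamma$ is Hurwitz there. Over a compact set of $x$ and for small $\nu>0$, there is a locally invariant manifold $C^1$-close to $\gamma=\gamma_0(x)$. It attracts at a rate of order $1/\nu$, and the vector field on it is $C^1$-close to $a(x,\gamma_0(x),0)$.

**(F3)** [24] Consider $\dot z=\mathrm i\Omega z+\varepsilon P_1(z,w)$, $\dot w=A_sw+\varepsilon P_2(z,w)$. Let $\Omega$ be real and diagonal, $A_s$ Hurwitz, and $P_1,P_2$ smooth with compact support. For small $\varepsilon$ there is an invariant manifold $w=W_\varepsilon(z)$, with $\|W_\varepsilon\|_{C^1}\to0$. It attracts at an exponential rate independent of $\varepsilon$.

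**(F4)** [19], see also [16, Theorem 3]. Let a probability density be continuous and positive on $(0,\infty)$, and let its Laplace transform be rational with a unique pole of maximal real part. Then it is the density of the absorption time of a finite continuous-time Markov chain.

By (F1) and (F2), emulation with accuracy $\eta$ passes to $C^1$-small perturbations and from a reduced system to its singular perturbation. So does the existence of a hyperbolic unstable steady state.

#### Step 1: An amplifier

A *block* is a linear system $\dot\xi=A\xi+bu$ with $A$ Hurwitz. It is built from first-order reactions between substrates, first-order outflows, and at most one copy of the module linearized at $(y^*,s^*)$. The input flux $u$ is divided among substrates by a probability vector $b$, and the output is the total outflow. By conservation, the transfer function of a block equals $1$ at $\lambda=0$.

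Any fraction of an outflow can be redirected to the input of a block, and this again uses only first-order reactions. A chain of $N$ equal first-order steps is a block with transfer function $(1+\tau\lambda/N)^{-N}$. This function has modulus at most one on the closed right half-plane. At a given point $\mathrm i\omega\ne0$, it can be made arbitrarily close to any number of modulus one.

**Lemma 9.** *For every $C>0$ there is a block whose transfer function satisfies $|H_1(\mathrm i\omega)|>C$ on an open interval of positive frequencies.*

*Proof.* By continuity and conjugate symmetry, after renumbering the ports there is $\omega_*>0$ with

$$\gamma:=\sum_{j\ne1}|Y_{j1}(\mathrm i\omega_*)|-\operatorname{Re}Y_{11}(\mathrm i\omega_*)>0 .$$

Feed the input into port 1. Give the ports outflows with rate constants $D=\operatorname{diag}(K,K',\dots,K')$. If $K,K'>\sup_{\operatorname{Re}\lambda\ge0}\|Y(\lambda)\|$, then $\lambda I+D+Y(\lambda)$ is invertible on the closed right half-plane, so the system is Hurwitz.

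The transfer functions to the individual outflows are the entries $F_j$ of $D(\lambda I+D+Y)^{-1}e_1$. At $\lambda=\mathrm i\omega_*$,

$$\lim_{K'\to\infty}\sum_j|F_j|=\frac{K+\sum_{j\ne1}|Y_{j1}|}{|K+\mathrm i\omega_*+Y_{11}|}=1+\frac\gamma K+O(K^{-2}).$$

Fix $K$ and then $K'$ so that the sum exceeds one. Pass each outflow through its own chain, chosen to nearly align the phases at $\omega_*$. The resulting block has a transfer function $H$ with $|H(\mathrm i\omega_*)|>1$.

Let $H_{\max}>1$ be the maximum of $|H|$ on the imaginary axis. Since $H(0)=1$ and $H(\infty)=0$, it is attained at some $\omega_0>0$. Append a chain so that the new transfer function $\tilde H$ has $\tilde H(\mathrm i\omega_0)$ close to $H_{\max}$. Return a fraction $\vartheta<1/H_{\max}$ of the output to the input.

Since $|\vartheta\tilde H|<1$ on the closed right half-plane, the result is a block, with

$$H_1=\frac{(1-\vartheta)\tilde H}{1-\vartheta\tilde H}.$$

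Its gain at $\omega_0$ tends to infinity as $\vartheta\to1/H_{\max}$ and $\tilde H(\mathrm i\omega_0)\to H_{\max}$. $\square$

#### Step 2: Many undamped modes

A *filter* is a positive multiple $d$ of the transfer function of a block that does not contain the module. That block has transfer function $d/d(0)$.

**Lemma 10.** *Let $\omega_1,\dots,\omega_n>0$ be distinct, let $\gamma_1,\dots,\gamma_n\in\mathbb C$, and let $\beta>4\sum_l|\gamma_l|$. For small $\mu>0$ there is a filter*

$$d(\lambda)=\frac{\beta\mu}{\lambda+\mu}+\sum_{l=1}^n\left(\frac{2\mu\zeta_l}{\lambda+2\mu-\mathrm i\omega_l}+\frac{2\mu\bar\zeta_l}{\lambda+2\mu+\mathrm i\omega_l}\right)$$

*with $d(\mathrm i\omega_l)=\gamma_l$ for all $l$. As $\mu\to0$, we have $\zeta_l\to\gamma_l$ and $d(0)\to\beta$.*

*Proof.* The interpolation conditions form a real affine system for $\zeta$, which tends to $\zeta_l=\gamma_l$ as $\mu\to0$. The inverse Laplace transform of $d$ is

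$$\mu e^{-\mu t}\Big(\beta+4e^{-\mu t}\sum_l\operatorname{Re}(\zeta_le^{\mathrm i\omega_lt})\Big),$$

which is positive for small $\mu$. The only pole of maximal real part is $-\mu$. Apply (F4), and read the transitions of the Markov chain as first-order reactions. $\square$

**Lemma 11.** *For every $n$ there is a system $\dot\xi=A_0\xi+bu$, built like a block and with total outflow $c^T\xi$, that has the following properties.*

1. *$A_0$ has simple eigenvalues $\pm\mathrm i\omega_l$, where $\omega_l=(N+l)\omega$ for $l=1,\dots,n$, with $N\in\mathbb N$ and $\omega>0$. Its other eigenvalues have negative real part.*
2. *The right and left eigenvectors $v_l,\psi_l$ for $\mathrm i\omega_l$, normalized by $\psi_l^Tv_l=1$, satisfy $c^Tv_l\ne0$ and $\psi_l^Tb\ne0$.*

*Proof.* Take a block with matrix $A_1$ from Lemma 9, with $C=8n$. Choose $\omega$ and $N$ so that all $\omega_l$ lie in its high-gain interval. Apply Lemma 10 with $\gamma_l=1/H_1(\mathrm i\omega_l)$ and $\beta=1/2$. Return the fraction $d(0)<1$ of the output to the input through $d/d(0)$.

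The eigenvalues in the closed right half-plane are the zeros of $1-H_1d$ there, with multiplicity. Equivalently, they are the zeros there of the monic polynomial

$$\Pi_\mu(\lambda)=\det(\lambda I-A_1)\,(\lambda+\mu)\prod_l\big((\lambda+2\mu)^2+\omega_l^2\big)\,\big(1-H_1(\lambda)d(\lambda)\big).$$

As $\mu\to0$, it tends to $\det(\lambda I-A_1)\,\lambda\prod_l(\lambda^2+\omega_l^2)$.

For small $\mu$ there is therefore exactly one root near each of $\pm\mathrm i\omega_l$, and by construction it equals $\pm\mathrm i\omega_l$. There is one real root near $0$, and the remaining roots have negative real part. Since $H_1(0)d(0)<1$, we have $\Pi_\mu(0)>0$, so the root near $0$ is negative.

The transfer function $(1-d(0))H_1/(1-H_1d)$ has a pole at $\mathrm i\omega_l$. Its residue is $(c^Tv_l)(\psi_l^Tb)$, which proves part 2. $\square$

#### Step 3: The target vector field

Embed $M$ in $\mathbb R^{n-2}$ for some $n$, and apply Lemma 11. Let $\Omega=\operatorname{diag}(\omega_l)$. The maps $e^{\mathrm i\Omega t}$ form a circle action on $\mathbb C^n$ that multiplies $z_2/z_1$ by $e^{\mathrm i\omega t}$. This action identifies $\{z_1z_2\ne0\}$ with $\mathbb S^1\times\Sigma$, where

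$$\Sigma=\{z:\ z_1\ne0,\ z_2/z_1\in(0,\infty)\}.$$

Embed $M$ in $\Sigma$ by $p\mapsto(1,1,p)$. Extend the generator of $\varphi$ to a tubular neighborhood, add a strong contraction along the normal fibers, and cut off the result. We obtain a compactly supported field on $\Sigma$ for which $M$ is normally attracting. Extend it by the circle action, and add a radial field supported near the origin.

This gives a smooth, compactly supported field $G$ on $\mathbb C^n$ such that:

- $G$ commutes with the circle action, and $G(z)=z$ near $0$;
- $\mathcal N_0=\mathbb S^1\times M$ is normally attracting, and the time-one map on it is $\mathrm{id}\times\varphi^1$.

Let $B$ be a closed ball about $0$ whose interior contains the support of $G$. Put $\sigma(x)=x/(1+x)$. For every $\eta'>0$ there are finitely many $u_j,c_j\in\mathbb C^n$, with $|u_j^Tz|\le1/2$ on $B$, such that

$$\hat G(z)=\sum_jc_j\,\sigma\big(1+\operatorname{Re}(u_j^Tz)\big)\quad\text{satisfies}\quad\|\hat G-G\|_{C^1(B)}<\eta'. \tag{8}$$

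We recall the standard argument [20]. For a real linear form $\Lambda$, the closed span of the functions $\sigma(1+t\Lambda)$ with $t$ small contains their $t$-derivatives at $0$. These are $\sigma^{(k)}(1)\Lambda^k$, and no $\sigma^{(k)}(1)$ vanishes. Powers of linear forms span the polynomials, which are dense in $C^1(B)$.

#### Step 4: Coupling the modes

For each term of (8), add a substrate $X_j$ with a first-order outflow of rate constant $1$. By Lemma 10, choose filters with

$$d_j^{\rm in}(\mathrm i\omega_l)=\frac{(1+\mathrm i\omega_l)\,u_{jl}}{2\,c^Tv_l},\qquad d_j^{\rm out}(\mathrm i\omega_l)=\frac{c_{jl}}{\theta\,\psi_l^Tb},$$

where $\theta>0$ is so small that $\theta\sum_jd_j^{\rm in}(0)\le1$.

Send the fraction $\theta d_j^{\rm in}(0)$ of the outflow $c^T\xi$ through $d^{\rm in}_j/d^{\rm in}_j(0)$ to $X_j$. Remove from $X_j$ the additional flux $\varepsilon d_j^{\rm out}(0)\,\sigma(1+\xi_{X_j})$, and send it through $d_j^{\rm out}/d_j^{\rm out}(0)$ to the input $u$. The enlarged system has the form

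$$\dot\xi=A\xi+\varepsilon\sum_jb_j\,\sigma(1+\xi_{X_j}). \tag{9}$$

The matrix $A$ is block triangular in the order: output filters, $A_0$, input filters, the $X_j$. All diagonal blocks except $A_0$ are Hurwitz.

Let $\tilde v_l$ and $\tilde\psi_l$ be the eigenvectors of $A$ that extend $v_l/\theta$ and $\theta\psi_l$. The first vanishes upstream of $A_0$ and the second downstream, so $\tilde\psi_l^T\tilde v_l=1$. The choice of filters gives

$$(\tilde v_l)_{X_j}=\frac{d_j^{\rm in}(\mathrm i\omega_l)\,c^Tv_l}{1+\mathrm i\omega_l}=\frac{u_{jl}}2,\qquad \tilde\psi_l^Tb_j=\theta\,(\psi_l^Tb)\,d_j^{\rm out}(\mathrm i\omega_l)=c_{jl}.$$

Write $\xi=2\operatorname{Re}\sum_lz_l\tilde v_l+w$, with $w$ in the stable subspace. Cut off the nonlinear terms outside a neighborhood of $B\times\{0\}$ on which all $\xi_{X_j}>-1$. Then (9) has the form in (F3), with $P_1(z,0)=\hat G(z)$ on $B$. For small $\varepsilon$, the dynamics on the invariant manifold are

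$$\dot z=\mathrm i\Omega z+\varepsilon\big(G(z)+\mathcal E(z)\big),\qquad\|\mathcal E\|_{C^1(B)}<2\eta'. \tag{10}$$

In the variables $\zeta=e^{-\mathrm i\Omega t}z$ and $\tau=\varepsilon t$, this becomes

$$d\zeta/d\tau=G(\zeta)+e^{-\mathrm i\Omega t}\mathcal E(e^{\mathrm i\Omega t}\zeta).$$

Choose $T=1/\varepsilon$ to be a multiple of $2\pi/\omega$. Apply Gronwall's inequality to this equation and to its variational equation. Near $\mathcal N_0$, the time-$T$ map of (10) is then within $O(\eta')$, in $C^1$, of the time-one map of $G$. The constant depends only on $G$.

For small $\eta'$, (F1) gives a normally attracting manifold $\mathcal N$ of the time-$T$ map, close to $\mathcal N_0$. Its image under the flow for a short positive or negative time lies in $U$ and is invariant under the same map. By maximality, $\mathcal N$ is invariant under the flow.

For small $\varepsilon$, the manifold $\mathcal N$ contains no steady state, since $\mathrm i\Omega z$ is bounded away from zero on it. The contraction rate in (F3) dominates the growth rates of (10), which are $O(\varepsilon)$. Hence (9) emulates $\varphi$ with accuracy $\eta$ if first $\eta'$ and then $\varepsilon$ are small enough.

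Equation (10) also has a steady state at distance $O(\varepsilon)$ from the origin. Its Jacobian $\mathrm i\Omega+\varepsilon(I+D\mathcal E)$ has positive definite symmetric part when $2\eta'<1$. Thus (9) has a hyperbolic unstable steady state.

#### Step 5: Passage to a mass-action host

We make three approximations in turn. Each preserves the emulation and the unstable steady state.

*Restoring the module.* For small $\delta>0$, set $y=y^*+\delta\xi_y$ and $s=s^*+\delta\xi_s$. Give $X_j$ the concentration $x_j=\delta(1+\xi_{X_j})$, and every other substrate $X$ the concentration $1+\delta\xi_X$.

Use the actual module and the same first-order reactions. Replace each nonlinear flux $a\,\sigma(1+\xi_{X_j})$ in (9) by the Michaelis–Menten law $\delta a\,x_j/(\delta+x_j)$. Add to the equation of each substrate $X$ a constant $\kappa_X\in\mathbb R$ that cancels the contributions of the module and of the first-order reactions at $\xi=0$. The internal equations need no constant, because $f(y^*,s^*)=0$.

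In the coordinates $\xi$, this system differs from (9) by $O(\delta)$ in $C^1$ on compact sets. Fix $\delta$ so small that the manifold and the steady state persist, lie in the positive orthant, and satisfy item 3 of the theorem.

*Closing the network.* Add a substrate $Z$ and direct all outflows to it. Write $\kappa_X=\kappa_X^+-\kappa_X^-$ with both terms positive. Regard these as constant rates on arcs $Z\to X$ and $X\to Z$. The graph of arcs is now strongly connected.

The concentration of $Z$ does not affect the other equations. Choose the conserved total so large that this concentration is positive near the manifold and the steady state.

On each arc, let $x$ be the concentration of the source. Replace each constant rate $\kappa$ by $\kappa x/(K+x)$ with $K$ small. Replace each first-order rate $kx$ by $kKx/(K+x)$ with $K$ large. These changes are $C^1$-small on compact subsets of the positive orthant. Every arc now has a law $Vx/(K+x)$.

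*Restoring the enzymes.* Replace such an arc by the motif (1), with binding constant $2/(\nu K)$, both release constants $1/\nu$, and total enzyme $\nu V$. Write the concentration of its complex as $\nu\gamma$. Then

$$\nu\dot\gamma=\frac{2x}{K}(V-\gamma)-2\gamma .$$

The source is consumed at the net rate $\frac{2x}K(V-\gamma)-\gamma$, and the target is produced at the rate $\gamma$. The fast equation has the exponentially stable root $\gamma=Vx/(K+x)$, at which both rates equal the prescribed law.

Eliminate $Z$ by the conservation law and apply (F2). The resulting state space is a whole stoichiometric class. Indeed, since the host is connected, a class is determined by the total substrate, the host enzyme totals and the coset $y^*+\mathcal V$. For small $\nu$ we obtain the required network. $\square$

### Proof of Theorem 5

We need one more observation.

**Lemma 12.** *A rational function that is bounded on the closed right half-plane and real on the imaginary axis is constant.*

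*Proof.* Its imaginary part is bounded, harmonic and zero on the boundary, so it vanishes. $\square$

If there are two states, statement 2 follows from Proposition 1, and statement 3 from (5) and Theorem 2. By Theorem 3, it remains to find an active operating point when there are at least three states. Activity is an open condition on the rate constants.

It suffices to treat a strongly connected subdiagram. To see this, set to zero the constants of the remaining edges that leave its states. It is then the only closed class of the Markov generator, and the admittance is that of the subdiagram. The admittance at a fixed frequency is continuous in the constants as long as there is only one closed class. Hence activity persists when the zero constants are made slightly positive.

Choose a simple cycle $\mathcal C$ with turnover. By conservation, it has a net consumption $n_*>0$ of some port, say $S=S_1$, and a net production $n_*$ of the other ports together. Set all port concentrations to $1$ and put $F=-\sum_{j\ne1}Y_{j1}$. It suffices to obtain $\operatorname{Re}Y_{11}<|F|$ at some frequency.

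*Case 1: $\mathcal C$ misses a state.* There is a path that starts and ends on $\mathcal C$ and has at least one interior state, with its interior states distinct and outside $\mathcal C$. Keep only $\mathcal C$ and this path. Give the edges of the path the constant $\varepsilon$, and take one unit of enzyme.

At concentration $s$ of $S$, an enzyme confined to $\mathcal C$ goes around it at the rate $v(s)=1/(A+B/s)$. Here $A,B>0$ can be prescribed through the constants on $\mathcal C$.

Consider the steady-state equations, and the linearized equations at the argument $\varepsilon\lambda$. Divide the rows of the interior states by $\varepsilon$, and replace one row belonging to $\mathcal C$ by the conservation of enzyme. As $\varepsilon\to0$, these systems converge to the nonsingular equations of a reduced model. In that model $\mathcal C$ is in its stationary distribution, and it acts as one state in a cycle formed with the path.

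Let $\alpha(s)$ be the stationary fraction of enzyme on $\mathcal C$ in the reduced model, and let $\hat\alpha$ be the transfer function from $s$ to this fraction. The fluxes along the path are $O(\varepsilon)$. Therefore $Y_{11}(\varepsilon\lambda)$ and $F(\varepsilon\lambda)$ have the same limit,

$$n_*\big(v'(1)\alpha(1)+v(1)\hat\alpha(\lambda)\big).$$

The function $\hat\alpha$ has no poles in the closed right half-plane, $\hat\alpha(\infty)=0$, and $\hat\alpha(0)=\alpha'(1)$.

The path is entered at a rate proportional to $s^kv(s)$, with $k\in\{-1,0,1\}$. It is traversed in a mean time proportional to $A'+B'/s$, with $A',B'\ge0$ not both zero. Thus $1/\alpha(s)-1$ is a positive multiple of $s^k(A'+B'/s)/(A+B/s)$. Its logarithmic derivative at $s=1$ is

$$k-\frac{B'}{A'+B'}+\frac B{A+B}.$$

Choose $A,B$ so that this is nonzero. The common limit is then nonconstant, and by Lemma 12 it is nonreal at some $\mathrm i\omega$. For small $\varepsilon$ we get $\operatorname{Re}Y_{11}<|F|$ at $\mathrm i\varepsilon\omega$.

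*Case 2: $\mathcal C$ contains all $q\ge3$ states.* Keep only $\mathcal C$, with unit steady flux. Let edge $k$ leave state $k$, and let $\tau_k$ be the mean holding time of that state. For a unit perturbation of $s$, the flux perturbations satisfy

$$(1+\lambda\tau_k)J_k=J_{k-1}+\lambda\tau_k\iota_k,$$

where $\iota_k=1$ if edge $k$ binds $S$ and $\iota_k=0$ otherwise. We number the cycle so that edge 1 binds $S$. By continuity, we may use zero holding times, divide by $\tau_1$, and let $\tau_1\to0$.

Suppose first that two consecutive edges $a,a+1$ do not bind $S$. Take $\tau_a=\tau_{a+1}=1$, and $\tau_k=0$ for the other $k\ne1$. With $g=1/(\lambda+2)$, the limit of $J_k/\tau_1$ is $\lambda+g$ for $k<a$, is $1-g$ for $k=a$, and is $g$ for $k>a$.

Let $n_0$ and $n_1$ be the net consumption of $S$ on the edges $k<a$ and on edge $a$. Let $p_0$ and $p_1$ be the corresponding net production of the other ports. In the limit,

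$$Y_{11}=n_0\lambda+n_1+(n_*-2n_1)g,\qquad F=p_0\lambda+p_1+(n_*-2p_1)g .$$

If $\operatorname{Re}Y_{11}\ge|F|$ at all frequencies, letting $\omega\to\infty$ gives $p_0=0$ and $n_1\ge|p_1|$. Since $n_1\le0$, we get $n_1=p_1=0$. Then $\operatorname{Re}Y_{11}=n_*\operatorname{Re}g<n_*|g|=|F|$ for $\omega\ne0$, a contradiction.

Otherwise, at least half of the edges bind $S$. The cycle has as many releases as bindings, so its edges alternate between binding $S$ and releasing a port, and $q\ge4$. Number them so that edge 2 releases a port other than $S$. Take $\tau_4=1$, and $\tau_k=0$ for the other $k\ne1$.

The limit of $J_k/\tau_1$ is now $\lambda+1$ for $k\le3$ and $1$ otherwise. Hence $Y_{11}=2\lambda+n_*$ and $F=\lambda+n_*$. Again $\operatorname{Re}Y_{11}<|F|$ for $\omega\ne0$. $\square$

### Proof of Theorem 6

Put $a_S=K_Ss$, $a_P=K_Pp$ and $\Delta=1+a_Sh_S+a_Ph_P$. Terms containing $a_P$ are omitted if $P$ does not bind. The perturbations $J_i$ of the binding fluxes satisfy

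$$J_i=K_ie\,\delta s_i+a_i\,\delta e,\qquad \delta e=-h_SJ_S-h_PJ_P,$$

and the net consumption of port $j$ is $J_j-\sum_ig_{ji}J_i$. Up to the positive factor $eK_S$, this gives

$$
\begin{aligned}
\Delta\,Y_{SS}&=(1-g_{SS})(1+a_Ph_P)+a_Pg_{SP}h_S,\\
-\Delta\,Y_{PS}&=g_{PS}(1+a_Ph_P)+a_P(1-g_{PP})h_S .
\end{aligned}\tag{11}
$$

The transform of a probability density has modulus less than one for $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$. By (6) and $h_i(0)>0$, convex combinations of the $h_i$ have no zeros in the closed right half-plane. At infinity, $\lambda h_i\to1$ and $g_{ji}=O(1/\lambda)$.

*Necessity.* Suppose that all operating points are dominant. In (11), let $a_P\to0$, multiply by $a_S$, and let $a_S\to\infty$. By (6), $Y_{SS}$ and $-Y_{PS}$ become $\lambda+\kappa$ and $\kappa$, where $\kappa=g_{PS}/h_S$.

Dominance gives $\operatorname{Re}\kappa\ge|\kappa|$ on the imaginary axis. By Lemma 12, $\kappa$ is constant. It is positive because $g_{PS}(0)>0$. This proves necessity in part 1.

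If $P$ binds, the same argument for the other column gives $g_{SP}=\kappa'h_P$ for a constant $\kappa'\ge0$. Next let $(a_S,a_P)=t(\theta,1-\theta)$, with $0<\theta<1$ and $t\to\infty$. By (6) and (11), both $Y_{SS}$ and $-Y_{PS}$ tend to

$$(1-\theta)\,\frac{(1-g_{SS})h_P+g_{SP}h_S}{\theta h_S+(1-\theta)h_P}.$$

Dominance makes this function real on the imaginary axis. By Lemma 12 it equals its value $1-\theta$ at infinity. Hence

$$(1-g_{SS})h_P+g_{SP}h_S=\theta h_S+(1-\theta)h_P\qquad\text{for all }\theta\in(0,1).$$

It follows that $h_S=h_P$, and then that $g_{SS}=g_{SP}$. By (6), also $g_{PP}=g_{PS}$. This proves necessity in part 2.

*Sufficiency in part 1.* The column of $P$ vanishes. By (6) and (11), $Y_{SS}=(\lambda+\kappa)\phi$ and $Y_{PS}=-\kappa\phi$, where $1/\phi=1/h_S+a_S$.

At $\lambda=\mathrm i\omega$ with $\omega\ge0$, the inequality $\operatorname{Re}((\lambda+\kappa)\phi)\ge\kappa|\phi|$ says that

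$$0\le\arg(1/\phi)\le2\arctan(\omega/\kappa).$$

For $a_S=0$ it reads $\operatorname{Re}(1-g_{SS})\ge|g_{PS}|$, which holds because $|g_{SS}|+|g_{PS}|\le1$. Adding $a_S>0$ keeps $1/\phi$ in this convex sector.

*Sufficiency and convergence in part 2.* By (6), $h_i=1/(\lambda+\kappa+\kappa')$. Thus $h_i$ and $g_{ji}$, and hence $Y$, are those of a mechanism (2).

Moreover, $\rho^P-\kappa\mathbf 1$ and $\rho^S-\kappa'\mathbf 1$ are orthogonal to $e^{Qt}k^i$ for all $t$ and both $i$. By variation of constants, the release rates along any trajectory equal $\kappa\mathbf 1^Tc$ and $\kappa'\mathbf 1^Tc$, up to exponentially decaying terms.

The substrates and total complexes therefore satisfy the equations of Proposition 1 with an integrable forcing. By nonexpansiveness, after any time $t_0$ they stay within the tail integral of the forcing from a convergent solution. Hence they converge, and so does $c$, because $Q$ is Hurwitz.

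*Part 3.* Let $k=k^S+k^P$ and $x=-Q^{-1}k\gg0$. The conditions in parts 1 and 2, evaluated at $\lambda=0$ and as $\lambda\to\infty$, imply

$$\frac{(\rho^P)^Tx}{\mathbf 1^Tx}=\frac{(\rho^P)^Tk}{\mathbf 1^Tk}.$$

This is an algebraic condition on the rate constants. Multiply all constants of the edges leaving $C_b$ by $t_b>0$. The left side becomes a positive constant divided by $\sum_bx_b/t_b$, while the right side is linear in $t$. For $q\ge2$ these functions differ, so the condition is not an identity.

Finally, letting $\lambda\to\infty$ in $g_{PS}=\kappa h_S$ gives $(\rho^P)^Tk^S=\kappa K_S>0$. This proves the last assertion. $\square$

### Proof of Proposition 8

Let $a=a_S$, $\sigma=k_2+k_3$, $\pi=k_2k_3$, $b=\sigma^2-2\pi$ and $u=\pi+a\sigma$. By (11), up to a positive factor,

$$Y_{SS}=\frac{\lambda^2+\sigma\lambda+\pi}{\lambda^2+(\sigma+a)\lambda+u},\qquad Y_{PS}=\frac{-\pi}{\lambda^2+(\sigma+a)\lambda+u}.$$

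With $x=\omega^2$, inequality (4) becomes

$$x^2+bx+\pi u\ \ge\ \pi\sqrt{x^2+(b+a^2)x+u^2}.$$

The difference of the squares of the two sides is

$$x^4+2bx^3+(b^2+2\pi u-\pi^2)x^2+\pi\,(b\pi+2ab\sigma-\pi a^2)\,x .$$

The first three coefficients are positive. Dominance is therefore equivalent to $b\pi+2ab\sigma-\pi a^2\ge0$.

The saturation is $\varsigma=a\sigma/u$. In terms of it, this condition reads

$$\varsigma^2\le\frac{b\sigma^2}{\pi^2+b\sigma^2}=\frac{4b\sigma^2}{(\sigma^2+b)^2}=\frac{4\chi}{(1+\chi)^2}.\qquad\square$$
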